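# Scaled PCA with a Weakly Predictable Target: Stein Shrinkage with the Wrong Sign

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaled principal component analysis (sPCA) weights each predictor by its estimated slope on the target. We ask what it does when the target's population $R^2$ is of order $1/T$. In a model with $r$ strong factors and independent sub-Gaussian idiosyncratic errors, the sampling error in the slopes does not average out. The $t$-statistic of the first factor can be three times the square root of the Wald statistic for the true factors, and three is sharp. With isotropic loadings, the forecast converges to Stein's estimator with the sign of the shrinkage reversed. For $r\ge2$ it is then worse than $r$-factor PCA at every parameter value. With general loadings, $r$-factor sPCA is uniformly worse if no communality exceeds $1/(r+1)$, which is also sharp. When enough Gaussian noise predictors are added, the first factor becomes the target itself. Given $r$, a rank-two correction restores chi-square inference whenever the noise does not overwhelm the factors.

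**JEL codes:** C12, C38, C53

**Keywords:** Forecasting, Scaled PCA, Weak Predictability, Size Distortion, Stein Estimation

## 1 Introduction

The sPCA of Huang, Jiang, Li, Tong, and Zhou (2022) multiplies each predictor by its slope on the target and then extracts principal components. Its theory allows weak factors but holds the target's dependence on them fixed, so the slopes of the useful predictors are eventually known precisely. Many targets are not like this. With 720 monthly returns and a population $R^2$ of 0.5%, the slopes are of the same size as their standard errors. A test of predictability is in this position by construction.

This paper asks what sPCA estimates in that case. One might expect noisy weights to be harmless, since almost any weighted average of many predictors recovers a strong factor. The factor is indeed recovered. But the weights favor predictors whose idiosyncratic errors happen to move with the target in the same direction as the factor does. The resulting bias is as large as the signal, and it survives as the number of predictors grows.

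We obtain four results in an $r$-factor model with independent sub-Gaussian errors. The first two hold when the factors dominate the noise, which includes the strong factor case.

First, the $t$-statistic of the leading sPCA factor is not asymptotically normal under the null. With one factor that explains 15% of each predictor's variance, a nominal 5% test has limiting size 49%. We find the smallest critical value that is valid for all loadings.

Second, with isotropic loadings sPCA converges to the estimator of Stein (1956), except that it expands where Stein's rule shrinks. For $r\ge2$, PCA with $r$ factors beats it at every value of the local parameter. For general loadings we find the exact communality bound under which $r$-factor PCA always beats $r$-factor sPCA.

Third, we add Gaussian noise predictors. Beyond an explicit threshold, the leading factor is a copy of the target with positive probability. With isotropic loadings, the asymptotic risk of the one-factor forecast is then infinite, as long as the noise and the factors remain of comparable order.

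Fourth, we give a rank-two correction. Unless the noise overwhelms the factors, its Wald statistic matches the one based on the true factors. With isotropic loadings and noise of comparable order, its forecast is Stein's estimator with the right sign. Under fixed predictability and the consistency condition of Huang et al., the correction is negligible.

The closest work is the theory of sPCA and its extensions in Huang et al. (2022), Gao and Tsay (2023), and Hounyo and Li (2026). The last of these shows that accumulated noise can make sPCA inconsistent. To our knowledge, none of them treats local-to-zero predictability or the null distribution. That supervision invalidates ordinary $t$-tests is known qualitatively. Chen, Wang, Smith, and Zhang (2008) calibrate screened principal components by simulation, and Lenartowicz and Plisiecki (2026) use permutation tests for supervised subspaces.

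Several of our tools come from elsewhere. Local asymptotics for forecast risk follow Hirano and Wright (2017). The bias is a form of selection on the dependent variable (Goldberger, 1981). The spurious eigenvector is the one that spectral methods for phase retrieval create on purpose (Netrapalli, Jain, and Sanghavi, 2013; Lu and Li, 2020). Our risk calculations and our correction use the integration by parts of Stein (1981).

Section 2 gives the theory, Section 3 evaluates the limits numerically, and Section 4 concludes. Proofs are in the appendix.

## 2 Methodology

### 2.1 Model and Method

For $i\le N$ and $t\le T$, let

$$X_{i,t}=\mu_i+\lambda_i'f_t+\sigma_ie_{i,t},\qquad y_{t+1}=\alpha+\beta'f_t+\epsilon_{t+1},\qquad \beta=b/\sqrt T, \tag{1}$$

where $f_t\in\mathbb R^r$ and $b$ is fixed. The case $b=0$ is the null of no predictability. Since the predictors will be standardized, we normalize $|\lambda_i|^2+\sigma_i^2=1$ and call $|\lambda_i|^2$ the communality.

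A dot denotes demeaning over time. Put

$$s_i^2=|\dot X_i|^2/T,\qquad x_i=\dot X_i/s_i,\qquad u=\dot y/|\dot y|,\qquad z_i=u'x_i .$$

The slope of the target on $x_i$ is proportional to $z_i$. We study

$$M=\sum_{i=1}^N w_i\,x_ix_i',\qquad w_i=w(z_i),$$

where $w$ is even, nondecreasing on $[0,\infty)$, not identically zero, and satisfies $0\le w(z)\le C(1+z^2)$. PCA is $w=1$ and sPCA is $w(z)=z^2$. An indicator gives hard thresholding, as in Bai and Ng (2008).

Let $(\ell_j,v_j)$ be the eigenpairs of $M$ in decreasing order, and fix $k\le r$. Let $t_j$ be the usual $t$-statistic of $v_j$ in the regression of the target on a constant and $v_1,\dots,v_k$. Projecting new predictors on the estimated loadings gives the forecast $\bar y+\sum_i\theta_i(X_{i,T+1}-\bar X_i)/s_i$, where

$$\theta_i=w_i\sum_{j\le k}\ell_j^{-1}(x_i'v_j)(v_j'\dot y). \tag{2}$$

Its implied estimate of $b$ is $\hat b=\sqrt T\sum_i\theta_i\lambda_i/s_i$. We use the loss

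$$L=|\hat b-b|^2+T\sum_i\theta_i^2\sigma_i^2/s_i^2 .$$

This is $T$ times the excess variance of the forecast error, for a fresh draw, over that of the infeasible forecast $\alpha+\beta'f$. The asymptotic risk is

$$R(b)=\lim_{J\to\infty}\liminf_{T\to\infty}E\min(L,J).$$

### 2.2 Assumptions

Let $F$ be the $T\times r$ matrix of factors.

**Assumption 1.** $\dot F'\dot F/T\to_pI_r$, $|\dot\epsilon|^2/T\to_p1$, $\max_t|\epsilon_{t+1}|=o_p(\sqrt T)$, and $\dot F'\epsilon/\sqrt T\to_dN(0,I_r)$.

**Assumption 2.** The loadings are nonrandom, $\lambda_i=0$ for $i>n$, and $\sigma_i\ge C^{-1}$. The empirical law of $\lambda_1,\dots,\lambda_n$ converges weakly to a law $G$ for which $Q=E\lambda\lambda'$ is positive definite.

**Assumption 3.** The $e_{i,t}$ are independent and uniformly sub-Gaussian, with mean zero and variance one. They are independent of $(F,\epsilon)$, and they are normal for $i>n$.

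**Assumption 4.** $n,T\to\infty$, $(\log N)^2=o(\min(n,T))$, and $N/(nT)\to c\in[0,\infty]$.

Strong factors correspond to $n=N$, so that $c=0$ and no normality is needed. In Figure 1 of Huang et al., $c=0$ covers Regions III and IV, while $c=\infty$ covers Regions I and II. The line between II and III has $0<c<\infty$.

Assumption 1 implies

$$Z_T:=\dot F'u\to_d Z\sim N(b,I_r).$$

Least squares on the true factors estimates $b$ by $Z_T+o_p(1)$. Its Wald statistic is $|Z_T|^2+o_p(1)$ and its risk is $r$.

### 2.3 Asymptotic Behavior

Let $\lambda\sim G$ and $\xi\sim N(0,1)$ be independent, and let $\sigma^2=1-|\lambda|^2$. For $\zeta\in\mathbb R^r$, put $z=\lambda'\zeta+\sigma\xi$ and

$$A(\zeta)=E[w(z)\lambda\lambda'],\qquad m(\zeta)=E[w(z)z\lambda].$$

Both are continuous, and $A$ has eigenvalues $a_1\ge\dots\ge a_r>0$. Also put $\omega_0=Ew(\xi)$ and $\omega=E[(\xi^2-1)w(\xi)]\ge0$. For sPCA, $\omega_0=1$, $\omega=2$, and

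$$A=B+E[(\lambda'\zeta)^2\lambda\lambda'],\qquad m=A\zeta+2B\zeta,\qquad B=E[\sigma^2\lambda\lambda']. \tag{3}$$

In the propositions, $A$, $m$ and $a_j$ are evaluated at $Z_T$. We write $U\simeq U^*$ on an open set $\mathcal U\subset\mathbb R^r$ if $(U-U^*)1\{Z_T\in\mathcal C\}\to_p0$ for every compact $\mathcal C\subset\mathcal U$. When $\mathcal U$ has full measure, this means $U-U^*\to_p0$, and we omit $\mathcal U$. Let $p_j=\dot F'v_j/\sqrt T$.

**Proposition 1.** *Let Assumptions 1–4 hold.*

*(a) If $c<\infty$, then on $\{a_k>c\omega\}$ and for $j,l\le k$, we have $p_j'p_l\simeq1\{j=l\}$, $Ap_j\simeq a_jp_j$, and*

$$t_j\simeq\frac{p_j'm}{a_j-c\omega},\qquad \hat b\simeq\sum_{j\le k}\frac{a_jt_j}{a_j+c\omega_0}\,p_j,\qquad T|\theta|^2\simeq0 .$$

*In particular, $L\simeq|\hat b-b|^2$.*

*(b) If $\omega>0$, then $(v_1'u)^2\simeq1$ on $\{a_1<c\omega\}$. For $c=\infty$ this set is all of $\mathbb R^r$.*

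We make two remarks. First, for $c=0$ and $k=r$ we get $\hat b\simeq A^{-1}m$. This is a weighted cross-sectional regression of $z_i$ on $\lambda_i$, with weights that depend on the dependent variable. For sPCA it equals $Z_T+2A^{-1}BZ_T$.

Second, PCA with $r$ factors has $\sum_jt_j^2\simeq|Z_T|^2$ and $\hat b\simeq Q(Q+cI)^{-1}Z_T$ for every $c<\infty$. Its risk is $r$ when $c=0$. This kind of shrinkage under weak factors also appears in Giglio, Xiu, and Zhang (2023).

We call the loadings *isotropic* if $B=B_0I$ and $E(\lambda'\zeta)^4=C_0|\zeta|^4$ for all $\zeta$, and we then set $d=B_0/C_0$. Every $G$ is isotropic when $r=1$, and so is every rotation-invariant $G$. If $G$ is uniform on the sphere $|\lambda|^2=h$, then

$$d=\frac{(r+2)(1-h)}{3h}. \tag{4}$$

#### 2.3.1 In-sample Tests

**Proposition 2.** *Let Assumptions 1–4 hold with $c=0$.*

*(a) For sPCA with any loadings, $|t_1|\le3|Z_T|+o_p(1)$.*

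*(b) For sPCA with isotropic loadings,*

$$|t_1|\simeq|Z_T|\Big(1+\frac{2d}{|Z_T|^2+d}\Big).$$

*The right side is strictly increasing in $|Z_T|$ and tends to $3|Z_T|$ as $d\to\infty$.*

*(c) Let $r=1$, and let $w$ be nonconstant on $(0,\infty)$. The two-sided $t$-test with normal critical values has limiting size above its nominal level.*

By (a) and (b), the smallest critical value valid for all loadings is three times the square root of the $\chi_r^2$ critical value. With one factor and a 5% level it is 5.88.

Part (b) also shows that the extra significance carries no information. Once its size is corrected, the sPCA test is asymptotically the PCA Wald test. Part (c) shows that a different monotone scaling does not avoid the problem.

#### 2.3.2 Out-of-sample Forecasts

**Proposition 3.** *Let Assumptions 1–4 hold with $c=0$, so that $r$-factor PCA has risk $r$.*

*(a) If $|\lambda|^2\le1/(r+1)$ almost surely, then $r$-factor sPCA has $R(b)>r$ for every $b$. For each $h\in(1/(r+1),1)$, this fails for some $G$ supported on $|\lambda|^2=h$.*

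*(b) With isotropic loadings and any $1\le k\le r$, sPCA satisfies*

$$\hat b\simeq\Big(1+\frac{2d}{|Z_T|^2+d}\Big)Z_T,\qquad R(b)=r+4d\,E\,\frac{(d+r-2)|Z|^2+rd}{(|Z|^2+d)^2}.$$

*Hence $R(b)>r$ for every $b$ if $r\ge2$ or $d\ge1$.*

*(c) With isotropic loadings, combine sPCA and $r$-factor PCA with weights $\pi$ and $1-\pi$. If $r\ge2$, every $\pi>0$ gives risk above $r$ at every $b$. If $r\ge3$, every $\pi\in[-(r-2)/d,0)$ gives risk below $r$ at every $b$.*

Stein's estimator has the form $(1-\gamma/(|Z|^2+\delta))Z$ with $\gamma,\delta>0$. Part (b) is the same rule with $\gamma<0$. It also shows that keeping a single sPCA factor saves nothing under isotropy, because that factor already points along the full vector of $r$ estimated slopes.

These results do not contradict Huang et al., who keep $\beta$ fixed. They show that the ranking in their Region III can reverse when $\beta$ is as small as its standard error.

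#### 2.3.3 Many Noise Predictors

**Proposition 4.** *Let Assumptions 1–4 hold with isotropic loadings, and consider one-factor sPCA. Then $a_1=B_0+C_0|Z_T|^2$, and the following hold.*

*(a) The in-sample $R^2$ tends to one on $\{a_1<2c\}$. This event has positive limiting probability exactly when $c>B_0/2$.*

*(b) If $c<\infty$, then on $\{a_1>2c,\ Z_T\ne0\}$,*

$$\hat b\simeq\frac{a_1(a_1+2B_0)}{(a_1+c)(a_1-2c)}\,Z_T .$$

*At every $b$, the risk is finite if $c<B_0/2$ and infinite if $B_0/2<c<\infty$.*

Each noise predictor, weighted by its own squared slope, adds a small multiple of $uu'$ to $M$. Together they create an eigenvector equal to the target. The forecast explodes when its eigenvalue nearly ties with that of the true factor. PCA has no such eigenvector, and its risk is finite for every $c<\infty$.

### 2.4 Corrected sPCA

Suppose that $x$ is normal with covariance $\sigma^2I$, that $u$ is a fixed unit vector, and that $z=u'x$. Gaussian integration by parts gives

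$$E\big[z^2xx'-2\sigma^2z(xu'+ux')+2\sigma^4uu'\big]=E[z^2]\,E[xx'].$$

The two extra terms thus remove the dependence between a predictor and its own weight. This suggests the following procedure, for known $r$.

1. Form the sPCA matrix $M$. Let $P$ project off the constant and the target, and let $V$ hold the $r$ leading eigenvectors of $PMP$. Set $\hat\sigma_i^2=1-|V'x_i|^2/T$.
2. Compute the $t$-statistics and the forecast (2), with $w_i=z_i^2$, from the eigenpairs of

$$M^*=M-2\sum_i\hat\sigma_i^2z_i(x_iu'+ux_i')+2\sum_i\hat\sigma_i^4\,uu'.$$

**Proposition 5.** *Let Assumptions 1–4 hold, and let $A$ be as in (3).*

*(a) If $c<\infty$ and $k=r$, corrected sPCA satisfies $\sum_jt_j^2\simeq|Z_T|^2$ and $\hat b\simeq A(A+cI)^{-1}Z_T$. Under the null, $\sum_jt_j^2\to_d\chi^2_r$.*

*(b) If $c<\infty$ and the loadings are isotropic, then for any $1\le k\le r$,*

$$\hat b\simeq\Big(1-\frac{c}{B_0+c+C_0|Z_T|^2}\Big)Z_T .$$

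*The risk is bounded in $b$. If $r\ge3$ and $0<c\le2(r-2)C_0$, then $R(b)<r$ for every $b$.*

*(c) If instead $\beta\neq0$ is fixed and $N/(nT^2)\to0$, then $\|M^*-M\|=o_p(\|M\|)$.*

In (b), the noise predictors supply shrinkage of the right sign. In the stated range, corrected sPCA beats even least squares on the true factors. By contrast, the risk of $r$-factor PCA is unbounded in $b$ whenever $0<c<\infty$.

The condition in (c) is the consistency condition $N^{1-\nu}/T^2\to0$ of Huang et al. Under it, the correction preserves every leading eigenspace of $M$ that is separated by a gap of order $\|M\|$.

## 3 Numerical Evidence

Table 1 evaluates the limits for loadings uniform on $|\lambda|^2=h$, with $c=0$ and $b=0$. The entries come from Proposition 2(b) and equation (4), and are not simulated.

The last column uses the identity $E[\chi_r^2\,g(\chi_r^2)]=rEg(\chi_{r+2}^2)$. Applied to Proposition 3(b), this identity and Jensen's inequality give

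$$\frac{R(0)}{r}\ge\Big(1+\frac{2d}{d+r+2}\Big)^2=\frac{9}{(1+2h)^2}.$$

**Table 1: Limiting behavior of the first sPCA factor under no predictability**

Size is the rejection probability of $|t_1|>1.96$. CV is the correct 5% critical value.

| $h$ | Size, $r=1$ | CV, $r=1$ | Size, $r=3$ | CV, $r=3$ | Lower bound on $R(0)/r$ |
|---|---|---|---|---|---|
| 0.90 | 6.5% | 2.07 | 37.6% | 2.92 | 1.14 |
| 0.75 | 11.2% | 2.27 | 62.6% | 3.17 | 1.44 |
| 0.50 | 33.7% | 2.77 | 88.6% | 3.78 | 2.25 |
| 0.15 | 49.1% | 4.30 | 92.9% | 5.85 | 5.32 |
| $\to0$ | 51.4% | 5.88 | 93.5% | 8.39 | 9 |

For scale, the first principal component of the panel in Huang et al. explains 15% of its variance. Their out-of-sample evidence concerns fairly predictable macroeconomic targets, and our results do not call it into question.

## 4 Conclusion

With a weakly predictable target, sPCA amplifies the sample correlation between the target and the factors. This overstates significance and, under the conditions of Proposition 3, makes the forecast uniformly worse than PCA. The amplification comes from the dependence between each predictor and its own weight, which a rank-two correction removes when $c<\infty$. We have assumed independent idiosyncratic errors, and the correction requires the number of factors. Correlated errors and finite-sample accuracy remain to be studied.

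## References

Bai, J., Ng, S., 2008. Forecasting economic time series using targeted predictors. Journal of Econometrics 146, 304–317.

Chen, X., Wang, L., Smith, J. D., Zhang, B., 2008. Supervised principal component analysis for gene set enrichment of microarray data with continuous or survival outcomes. Bioinformatics 24, 2474–2481.

Gao, Z., Tsay, R. S., 2023. Supervised dynamic PCA: Linear dynamic forecasting with many predictors. arXiv:2307.07689.

Giglio, S., Xiu, D., Zhang, D., 2023. Prediction when factors are weak. Working paper.

Goldberger, A. S., 1981. Linear regression after selection. Journal of Econometrics 15, 357–366.

Hirano, K., Wright, J. H., 2017. Forecasting with model uncertainty: Representations and risk reduction. Econometrica 85, 617–643.

Hounyo, U., Li, Z., 2026. Supervised mixed-frequency learning for macro-financial forecasting when factors are weak. arXiv:2608.12589.

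Huang, D., Jiang, F., Li, K., Tong, G., Zhou, G., 2022. Scaled PCA: A new approach to dimension reduction. Management Science 68, 1678–1695.

Lenartowicz, P., Plisiecki, H., 2026. Cheap and powerful tests for supervised subspaces: Per-component inference for PLS. arXiv:2609.36307.

Lu, Y. M., Li, G., 2020. Phase transitions of spectral initialization for high-dimensional non-convex estimation. Information and Inference 9, 507–541.

Netrapalli, P., Jain, P., Sanghavi, S., 2013. Phase retrieval using alternating minimization. Advances in Neural Information Processing Systems 26.

Stein, C., 1956. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. Proceedings of the Third Berkeley Symposium 1, 197–206.

Stein, C., 1981. Estimation of the mean of a multivariate normal distribution. Annals of Statistics 9, 1135–1151.

Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.

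## Appendix: Proofs

We use the Hoeffding, Bernstein, Weyl and Davis–Kahan inequalities, as in Vershynin (2018). We also use his Theorem 4.4.5: a $T\times n$ matrix with independent, centered, uniformly sub-Gaussian entries has norm $O_p(\sqrt n+\sqrt T)$.

### Proof of Proposition 1

Condition on $(F,\epsilon)$. It suffices to treat a nonrandom sequence that satisfies the first three limits in Assumption 1 and has $Z_T\to\zeta\in\mathcal U$. Indeed, if convergence were not uniform over $Z_T\in\mathcal C$, compactness would give such a subsequence along which it fails.

We now evaluate $A$, $m$ and $a_j$ at $\zeta$, and all limits are in probability. All $T\times T$ matrices act on demeaned vectors, so that $I=P+uu'$. Put $H=P\dot F/\sqrt T$. Then $H'H=(\dot F'\dot F-Z_TZ_T')/T\to I_r$. We assume $c<\infty$ until Step 6.

*Step 1: predictors with loadings.* We have $z_i=(\lambda_i'Z_T+\sigma_i\xi_i)/s_i$, where $\xi_i=u'e_i$. Hoeffding's and Bernstein's inequalities and a union bound give

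$$\max_{i\le N}|s_i-1|\to0,\qquad \max_{i\le N}\Big|\frac{H'x_i}{\sqrt T}-\lambda_i\Big|\to0,\qquad \max_{i\le N}z_i^2=O_p(\log N). \tag{A.1}$$

The $\xi_i$ are independent and uniformly sub-Gaussian. Since $\max_t|u_t|\to0$, they are asymptotically standard normal, uniformly in $i$. Hence the empirical law of $(\lambda_i,z_i)_{i\le n}$ converges weakly to the law of $(\lambda,z)$, and all its moments are $O_p(1)$. The function $w$ is continuous almost everywhere, and $z$ has a density given $\lambda$. Therefore

$$\frac1n\sum_{i\le n}w_i\lambda_i\lambda_i'\to A,\qquad \frac1n\sum_{i\le n}w_iz_i\lambda_i\to m,\qquad \frac1n\sum_{i\le n}\sigma_i^2z_i\lambda_i\to B\zeta. \tag{A.2}$$

Let $\mathbf X=(x_1,\dots,x_n)$, $\mathbf e=(e_1,\dots,e_n)$ and $\Lambda=(\lambda_1,\dots,\lambda_n)'$. Let $S$, $\Sigma$ and $D$ be diagonal with entries $s_i$, $\sigma_i$ and $\sqrt{w_i}$ for $i\le n$. Then $P\mathbf X=(\sqrt TH\Lambda'+P\mathbf e\Sigma)S^{-1}$, and so

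$$\Big\|\frac{P\mathbf XD}{\sqrt{nT}}-\frac{H\Lambda'D}{\sqrt n}\Big\|\le o_p(1)\Big(\frac1n\sum_{i\le n}w_i\Big)^{1/2}+O_p\Big(\sqrt{\tfrac{\log N}{n}}+\sqrt{\tfrac{\log N}{T}}\Big)\to0. \tag{A.3}$$

The same bound holds with $D=I_n$.

*Step 2: noise predictors.* For $i>n$, the $x_i$ are independent and uniform on the sphere of radius $\sqrt T$ in the space of demeaned vectors. Write $Px_i=(T-z_i^2)^{1/2}o_i$. Then $o_i$ is uniform on the unit sphere in the range of $P$, and the sign of $z_i$ is a fair coin. The variables $o_i$, $|z_i|$ and $\operatorname{sign}z_i$ are independent.

Put $\tilde w_i=w_i(T-z_i^2)/(T-2)$. The $z_i$ are i.i.d. and asymptotically standard normal, with bounded moments. Chebyshev's inequality gives

$$\frac1{nT}\sum_{i>n}\tilde w_i\to c\omega_0,\qquad \frac1{nT}\sum_{i>n}w_iz_i^2\to c(\omega_0+\omega).$$

For a unit vector $v$ in the range of $P$, the variables $(T-2)(v'o_i)^2$ have mean one and are uniformly sub-exponential. Condition on the $z_i$ and apply Bernstein's inequality on a $1/4$-net of at most $9^T$ such vectors. This yields

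$$\Big\|\sum_{i>n}w_iPx_ix_i'P-\sum_{i>n}\tilde w_i\,P\Big\|=O_p\Big(\big(T\textstyle\sum\tilde w_i^2\big)^{1/2}+T\max\tilde w_i\Big)=O_p(\sqrt{NT}+T\log N). \tag{A.4}$$

The right side is $o_p(nT)$.

*Step 3: block decomposition.* Write

$$M/(nT)=\rho\,uu'+uq'+qu'+K,$$

where $\rho=u'Mu/(nT)$, $q=PMu/(nT)$ and $K=PMP/(nT)$. Steps 1 and 2 give

$$\rho\to c(\omega_0+\omega),\qquad \|K-HAH'-c\omega_0P\|\to0. \tag{A.5}$$

Let $V$ hold the $r$ leading eigenvectors of $K$, chosen as a function of $K$. Since $a_r>0$, the Davis–Kahan inequality gives $\|VV'-HH'\|\to0$.

Split $q=q_1+q_0$ into the sums over $i\le n$ and $i>n$. By (A.2) and (A.3), $\sqrt Tq_1=Hm+o_p(1)$. The second part is $q_0=(nT)^{-1}\sum_{i>n}w_iz_iPx_i$.

Because $w$ is even, $K$ and $V$ do not depend on the signs of $z_i$ for $i>n$. Let $E_s$ average over those signs only. Then

$$E_s|q_0|^2\le\frac1{n^2T}\sum_{i>n}w_i^2z_i^2=O_p(1/n),$$

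$$E_s|\sqrt TV'q_0|^2=\frac1{n^2T}\sum_{i>n}w_i^2z_i^2|V'x_i|^2\le\frac{\max_iw_iz_i^2}{n}\operatorname{tr}(V'KV)=O_p\Big(\frac{(\log N)^2}{n}\Big).$$

It follows that

$$|q|\to0,\qquad \sqrt T\,VV'q=Hm+o_p(1). \tag{A.6}$$

*Step 4: eigenvectors.* By (A.5) and (A.6),

$$\|M/(nT)-HAH'-c\omega\,uu'-c\omega_0I\|\to0 .$$

If $a_1<c\omega$, the leading eigenvector of the approximating matrix is $u$, and it is separated by a gap. This proves (b) for finite $c$.

Now let $a_k>c\omega$ and $j\le k$. Weyl's inequality gives $\bar\ell_j:=\ell_j/(nT)\to a_j+c\omega_0$. Hence $(HAH'+c\omega uu'-a_jI)v_j\to0$. Since $a_j$ differs from both $c\omega$ and $0$, the component of $v_j$ outside the range of $H$ vanishes. Also $p_j=H'v_j+o_p(1)$. Thus $v_j=Hp_j+o_p(1)$, $Ap_j-a_jp_j\to0$, and the $p_j$ are asymptotically orthonormal.

Put $\tau_j=u'v_j$. The eigenvalue equation splits into

$$(\bar\ell_j-\rho)\tau_j=q'Pv_j,\qquad (\bar\ell_jI-K)Pv_j=\tau_jq .$$

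On the range of $P-VV'$, the eigenvalues of $K$ are $c\omega_0+o_p(1)$. The second equation therefore gives $|(P-VV')v_j|=O_p(|q||\tau_j|)$. Substituting into the first equation and using (A.6), we get

$$\sqrt T\tau_j\{a_j-c\omega+o_p(1)\}=\sqrt Tq'VV'v_j=m'p_j+o_p(1).$$

Since $t_j=(T-k-1)^{1/2}\tau_j\big(1-\sum_{l\le k}\tau_l^2\big)^{-1/2}$, the formula for $t_j$ follows. We also have $v_j'\dot y=t_j+o_p(1)$.

*Step 5: forecasts.* By (2),

$$\hat b=\sum_{j\le k}\frac{v_j'\dot y}{\bar\ell_j}\cdot\frac{\Lambda'S^{-1}D}{\sqrt n}\cdot\frac{D\mathbf X'v_j}{\sqrt{nT}}.$$

We have $|D\mathbf X'u|^2=\sum_{i\le n}w_iz_i^2=O_p(n)$. So by (A.3), the last factor equals $D\Lambda p_j/\sqrt n+o_p(1)$. The product of the last two factors is then $Ap_j+o_p(1)=a_jp_j+o_p(1)$, which gives the formula for $\hat b$.

Finally, $\sum_{i\le N}w_i^2(x_i'v_j)^2\le\|M\|\max_iw_i$ and $\|M\|=O_p(nT)$. Hence $T|\theta|^2=O_p(\log N/n)\to0$.

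*Step 6: $c=\infty$.* Divide $M$ by $N$ instead of $nT$. The terms with $i\le n$ have total norm at most $T\sum_{i\le n}w_i=o_p(N)$. The bound in (A.4) is $o_p(N)$, and $E_s|\sum_{i>n}w_iz_iPx_i|^2=O_p(NT)=o_p(N^2)$. Hence $\|M/N-\omega uu'-\omega_0I\|\to0$, which proves (b). ∎

### Proof of Proposition 2

(a) By Proposition 1 and (3), $t_1\simeq p_1'Z_T+2p_1'BZ_T/a_1$. Since $A-B$ is positive semidefinite, $\|B\|\le a_1$, and the bound follows.

(b) Differentiating $E(\lambda'\zeta)^4=C_0|\zeta|^4$ twice gives

$$A=B_0I+\tfrac13C_0(|\zeta|^2I+2\zeta\zeta').$$

For $\zeta\ne0$, the leading eigenvalue is therefore simple, with eigenvector $\zeta/|\zeta|$, and

$$a_1=B_0+C_0|\zeta|^2,\qquad m=(a_1+2B_0)\zeta. \tag{A.7}$$

The formula now follows from Proposition 1. The derivative of $x+2dx/(x^2+d)$ is $1+2d(d-x^2)/(x^2+d)^2$, which is at least $3/4$.

(c) Here $|t_1|\simeq|m/A|$, and $m-A\zeta=E[\sigma\lambda\,\xi\,w(\lambda\zeta+\sigma\xi)]$. For fixed $a>0$ and $\sigma>0$,

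$$E[\xi w(a+\sigma\xi)]=E\big[\xi1\{\xi>0\}\{w(a+\sigma\xi)-w(|a-\sigma\xi|)\}\big]>0,$$

because $w$ is nondecreasing and nonconstant. The left side is odd in $a$. Hence $m/A-\zeta$ has the sign of $\zeta$, and $|m/A|>|\zeta|$ for $\zeta\ne0$. By continuity, the limiting rejection region contains the nominal one together with an open set outside it. ∎

### Proof of Proposition 3

For a smooth map $g$ that has polynomial growth along with its derivatives, the identity of Stein (1981) states that

$$E|Z+g(Z)-b|^2=r+E\big[|g(Z)|^2+2\operatorname{div}g(Z)\big].$$

For $g(\zeta)=\gamma\zeta/(|\zeta|^2+\delta)$ with $\delta>0$, the right side equals

$$r+\gamma\,E\,\frac{(\gamma+2r-4)|Z|^2+2r\delta}{(|Z|^2+\delta)^2}. \tag{A.8}$$

(a) Here $g=2\eta$ with $\eta=A^{-1}B\zeta$. The growth conditions hold because $A\ge B>0$. Thus $R(b)-r=4E\Psi(Z)$, where $\Psi=|\eta|^2+\operatorname{div}\eta$.

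Write $\kappa=\lambda'A^{-1}\lambda$. The derivative of $A$ in the $j$th coordinate of $\zeta$ is $2E[(\lambda'\zeta)\lambda^{(j)}\lambda\lambda']$, where $\lambda^{(j)}$ is the $j$th coordinate of $\lambda$. Therefore

$$\operatorname{div}\eta=E\big[\kappa\{\sigma^2-2(\lambda'\zeta)(\lambda'\eta)\}\big]. \tag{A.9}$$

The hypothesis says that $|\lambda|^2\le\sigma^2/r$. Completing the square gives

$$\sigma^2-2(\lambda'\zeta)(\lambda'\eta)\ge-\frac{(\lambda'\zeta)^2(\lambda'\eta)^2}{\sigma^2}\ge-\frac{(\lambda'\zeta)^2|\eta|^2}{r}.$$

By (3), $E[\kappa(\lambda'\zeta)^2]=r-\operatorname{tr}(A^{-1}B)$. Hence $\Psi\ge|\eta|^2\operatorname{tr}(A^{-1}B)/r$, which is positive for $\zeta\ne0$.

For sharpness, let $\iota_1,\dots,\iota_r$ be the coordinate vectors. Take $\lambda=\phi\iota_1+\varepsilon\vartheta$, where $\vartheta$ is uniform on $\{\pm\iota_2,\dots,\pm\iota_r\}$ and $\phi^2=h-\varepsilon^2$. If $r=1$, omit the second term and take $\phi^2=h$. Since $h>1/(r+1)$, a small $\varepsilon>0$ gives $\sigma^2=1-h<r\phi^2$.

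Let $s\to\infty$ and $\zeta/s\to\iota_1$. Then $A/s^2\to\phi^2Q$ and $s\eta\to\sigma^2\iota_1/\phi^2$. Also $(\lambda'\zeta)(\lambda'\eta)\to\sigma^2$ and $s^2E\kappa\to r/\phi^2$. By (A.9),

$$s^2\Psi(\zeta)\to\frac{\sigma^2}{\phi^2}\Big(\frac{\sigma^2}{\phi^2}-r\Big)<0 .$$

The convergence is uniform on $|\zeta-s\iota_1|\le\sqrt s$. When $b=s\iota_1$, the complement of this ball has exponentially small probability, and $\Psi$ grows polynomially. Thus $R(s\iota_1)<r$ for large $s$.

(b) By (A.7), $m$ is parallel to the leading eigenvector of $A$, so $t_j\simeq0$ for $2\le j\le k$. Proposition 1 then gives the formula for $\hat b$. The risk is (A.8) with $\gamma=2d$ and $\delta=d$.

(c) Both forecasts have $T|\theta|^2\simeq0$, and hence so does their combination. Its risk is (A.8) with $\gamma=2\pi d$ and $\delta=d$. This exceeds $r$ if $\gamma>0$ and $r\ge2$. It is below $r$ if $-2(r-2)\le\gamma<0$. ∎

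### Proof of Proposition 4

The in-sample $R^2$ equals $(v_1'u)^2$. Part (a) and the formula in (b) therefore follow from Proposition 1 and (A.7).

If $c<B_0/2$, the multiplier of $Z_T$ is bounded, so the risk is finite.

Suppose that $B_0/2<c<\infty$. Write $\hat b_\infty(\zeta)$ for the limit in (b), and define $\zeta_0>0$ by $B_0+C_0\zeta_0^2=2c$. Exhaust the set $\{|\zeta|>\zeta_0\}$ by compact sets and then let $J\to\infty$. This gives

$$R(b)\ge E\big[|\hat b_\infty(Z)-b|^2\,1\{|Z|>\zeta_0\}\big].$$

As $|\zeta|$ decreases to $\zeta_0$, the integrand is of exact order $(|\zeta|-\zeta_0)^{-2}$. The density of $Z$ is continuous and positive, so the expectation is infinite. ∎

### Proof of Proposition 5

(a) and (b). We have $PM^*P=PMP$, so $K$ and $V$ are unchanged. By (A.1), $|x_i|^2=T$ and $\|VV'-HH'\|\to0$, we get $\max_i|\hat\sigma_i^2-\sigma_i^2|\to0$. The remaining blocks of $M^*/(nT)$ are

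$$\rho^*=\frac1{nT}\sum_i(z_i^4-4\hat\sigma_i^2z_i^2+2\hat\sigma_i^4)\to c(3-4+2)=c,$$

$$q^*=\frac1{nT}\sum_i(z_i^2-2\hat\sigma_i^2)z_iPx_i .$$

Split $q^*=q_1^*+q_0^*$ as in Step 3. Using (A.2), and (A.3) with $D=I_n$, we get

$$\sqrt Tq_1^*=H(m-2B\zeta)+o_p(1)=HA\zeta+o_p(1).$$

The $\hat\sigma_i$ do not depend on the signs averaged in Step 3. Moreover, $(z_i^2-2\hat\sigma_i^2)^2z_i^2\le(z_i^2+2)^2w_i$. Both bounds of Step 3 therefore hold for $q_0^*$.

So (A.5) and (A.6) hold for $M^*$, with $\omega_0=1$, with $\omega$ replaced by $0$, and with $m$ replaced by $A\zeta$. Steps 4 and 5 now give

$$t_j\simeq p_j'Z_T,\qquad \hat b\simeq\sum_{j\le k}\frac{a_j}{a_j+c}\,p_jp_j'Z_T,\qquad T|\theta|^2\simeq0 .$$

Taking $k=r$ proves (a). Under isotropy only the term $j=1$ survives, by (A.7), which gives the formula in (b). The risk is (A.8) with $\gamma=-c/C_0$ and $\delta=(B_0+c)/C_0$. The integrand there is bounded, and the risk is below $r$ when $-2(r-2)\le\gamma<0$.

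(c) Since $0\le\hat\sigma_i^2\le1$, we have $|\sum_i\hat\sigma_i^2z_ix_i|\le(N\|M\|)^{1/2}$. Therefore

$$\|M^*-M\|\le4(N\|M\|)^{1/2}+2N .$$

For fixed $\beta$, we have $z_i/\sqrt T=\lambda_i'\beta/(1+|\beta|^2)^{1/2}+o_p(1)$ uniformly in $i$. Hence

$$\|M\|\ge u'Mu\ge\sum_{i\le n}z_i^4=nT^2\Big\{\frac{E(\lambda'\beta)^4}{(1+|\beta|^2)^2}+o_p(1)\Big\}.$$

The constant is positive because $Q>0$. Thus $N/\|M\|\to_p0$, and the claim follows. ∎
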